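\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}

\newcommand\ff{{\mathbb F}}
\newcommand\bfc{{\boldsymbol c}}
\newcommand\bfe{{\boldsymbol e}}
\newcommand\bfy{{\boldsymbol y}}
\newcommand\ee{{\mathrm e}}
\newcommand\Ex{{\mathsf E}}

\title{\LARGE\bf Soft-Decision Decoding of High-Rate Reed-Solomon Codes
with Few Error Values in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study list decoding of Reed-Solomon codes of length $n=q-1$ and
redundancy $r$ on an additive-noise channel whose errors take at most
$\ell$ nonzero values. When $r=o(n)$, the error radius found by Duggan
and Barg for algebraic soft-decision decoding is at most about $r/2$,
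and the recent capacity-achieving list decoders are not known to run
in polynomial time. For fixed $\ell$ and $\epsilon$, we list decode
every pattern of up to $(1-\epsilon)r$ such errors in polynomial time,
uniformly in the rate, provided that the characteristic $p$ satisfies
$r=O(p)$. If $p>r$, the list has size $r^{O(1)}$ and is found with
$nr^{O(1)}$ field operations. If moreover $r\to\infty$ and
$r=n^{o(1)}$, this radius is asymptotically optimal, it is
asymptotically twice the best radius of any polynomial-time
hard-decision decoder, and a random error pattern within it is decoded
uniquely with probability tending to one. We also show that a
restriction on the characteristic is necessary.
\end{abstract}

\section{Introduction}

Reed-Solomon (RS) codes are most often used at high rates. For a code
of length $n$, dimension $k$ and redundancy $r=n-k$, the
Berlekamp-Massey (BM) algorithm corrects $\lfloor r/2\rfloor$ errors.
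The list decoder of Guruswami and Sudan (GS) \cite{GS} reaches the
radius $n-\sqrt{nk}$, which is only $(\frac12+o(1))r$ when $r=o(n)$.

Koetter and Vardy \cite{KV} developed the GS method into Algebraic
Soft-Decision Decoding (ASD), in which the interpolation multiplicities
follow the channel probabilities. Duggan and Barg \cite{DB} derived an
error radius for ASD on additive-noise channels and showed that it
exceeds the GS radius for some low and medium rates. They left open
whether soft decisions give a provable gain at high rates.

In 2026, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BC} list
decoded RS codes over prime fields up to capacity. Their interpolation
polynomial involves derivatives of the message, although these are not
transmitted; see also the exposition \cite{HKS}. Jeronimo \cite{Je}
allowed a bounded number of candidates in each position and bounded the
output list independently of the field size. At a fixed rate over a
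prime field, his theorem already supersedes the radius of \cite{DB} for
channels with few error values. However, these algorithms need
agreement $k+\delta n$, and the exponent in their time bounds grows as
$\delta\to0$; in \cite{LGZ} it is $\exp(O(1/\delta))$. Since
$\delta\le r/n$, they give no polynomial bound when $r=o(n)$.

For particular error values more is known. If the characteristic $p$
exceeds $r$ and all errors have the same known value, Newton's
identities correct $r$ errors. Roth and Siegel \cite{RS} correct about
$r$ errors of value $\pm1$ when $p>2r$; their method charges $|a|$ for
an error of integer value $a$. For an arbitrary set of error values,
even one of size two, we know of no earlier polynomial-time decoder
with radius $(\frac12+\epsilon)r$ throughout the range $r=o(n)$.

This paper gives a new soft-decision decoder for the codes and channels
of \cite{DB}, so that $n=q-1$. It is described in
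Section~\ref{sect:dec}. In Section~\ref{sect:pfm} we derive its error
radius (Theorem~\ref{thm:main}). For a bounded number of error values
and $r=O(p)$, it reaches radius $(1-\epsilon)r$ in polynomial time at
all rates, and an error with an unexpected value merely counts twice
(Corollary~\ref{cor:high}). When $p>r$ and there are no unexpected
values, the time drops to $nr^{O(1)}$ (Theorem~\ref{thm:fast}). We then
show that for growing $r=n^{o(1)}$ this radius is asymptotically
optimal, whereas hard decisions are limited to about $r/2$. Thus in
large characteristic soft decisions do help at high rates, by a factor
of two. In characteristic two, for the same range of $r$, they give no
asymptotic gain in the radius. Finally, in Section~\ref{sect:pe} we
bound the probability that the list contains a wrong codeword.

Interpolation with unknown derivatives, and the choice of monomials for
it, come from \cite{BC,HKS}. The method for solving the resulting
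differential equation is Kopparty's \cite{Kop}. Interpolation starting
from the syndrome was used earlier by Wu \cite{Wu}. Our contribution is
to apply derivative interpolation to the syndrome function, whose pole
at an error has the same form in every position. One set of $O(r)$
linear conditions then controls all $n$ positions at once.

\section{Decoding of RS Codes}\label{sect:dec}

\subsection{Notation}

Let $q$ be a power of the prime $p$, and let $n=q-1$. Coordinates are
indexed by $x\in\ff_q^*$. We write $R=k/n$ and $r=n-k$, and assume
$k\ge1$ and $r\ge2$. Put $(u)_+=\max(u,0)$. The Hasse derivatives of a
rational function $F$ are defined by $F(X+T)=\sum_jF^{(j)}(X)T^j$. All
algorithms are deterministic, and time is counted in field operations.

\begin{defn}
The RS code of dimension $k$ consists of the vectors
$(f(x))_{x\in\ff_q^*}$ with $f\in\ff_q[X]$ and $\deg f<k$.
Equivalently, $\bfc$ is a codeword if and only if $\sum_xc_xx^i=0$ for
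$1\le i\le r$.
\end{defn}

The received vector is $\bfy=\bfc+\bfe$. Put $s_i=\sum_xe_xx^i$ for
$i\ge1$. The {\em syndrome} $(s_1,\dots,s_r)$ can be computed from
$\bfy$.

The channel draws the $e_x$ independently from a distribution $w$ on
$\ff_q$ with $w(0)<1$. Let $\pi(a)=w(a)/(1-w(0))$, $a\in\ff_q^*$, be the
distribution of the value of an error. For $A\subseteq\ff_q^*$, an
{\em $A$-pattern} is a vector in $(A\cup\{0\})^n$. The channel produces
only $A$-patterns when $A$ is the support of $\pi$. Before
Section~\ref{sect:pe} all statements concern worst-case error vectors,
and $\pi$ serves only as a parameter of the decoder.

\subsection{The Radius of ASD}

On an additive channel, ASD gives the point $(x,y_x-b)$ a multiplicity
$\mu(b)$. By \cite{KV}, its list contains $\bfc$ if
\begin{equation}\label{eq:kv}
\sum_x\mu(e_x)>\Big((k-1)n\sum_b\mu(b)(\mu(b)+1)\Big)^{1/2}.
\end{equation}
Let $w_{\max}=w(0)$ and $w_{\min}$ be the largest and smallest nonzero
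values of $w$, and let $\gamma=\sum_bw(b)^2$. Theorem~1 of \cite{DB}
takes $\mu(b)=\lfloor\lambda_0w(b)\rfloor$ and verifies (\ref{eq:kv})
for every pattern of $t$ channel errors with
\begin{equation}\label{eq:db}
\frac tn\le
\frac{w_{\max}-\sqrt{R(\gamma+1/\lambda_0)}-1/\lambda_0}
{w_{\max}-w_{\min}}.
\end{equation}

No choice of $\mu$ helps much at high rates. Suppose that (\ref{eq:kv})
holds for a pattern of $\tau n$ errors of one value $a$. Its left side
is $n((1-\tau)\mu(0)+\tau\mu(a))$. The Cauchy-Schwarz inequality gives
$(1-\tau)^2+\tau^2>(k-1)/n$, that is,
\begin{equation*}
2\tau(1-\tau)<(r+1)/n.
\end{equation*}
Hence for $r=o(n)$ any radius derived from (\ref{eq:kv}) is at most
$(\frac12+o(1))(r+1)$. A different algorithm is needed.

\subsection{The Decoding Algorithm}

Fix an integer $\lambda\ge100$, the complexity factor, and put
\begin{gather*}
\kappa=\lceil\lambda\ln\lambda\rceil,\qquad K=\kappa r,\qquad
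D=8\lambda^2,\\
n_*=\min(n,K),\qquad \pi_*(a)=\max\Big(\pi(a),\frac1{4\kappa}\Big).
\end{gather*}
We assume $p\ge\kappa$ in the rest of this section. The decoder first
runs the BM algorithm, which covers all weights up to $r/2$. It then
runs one stage for each integer $t$ such that $r/2<t\le n_*$ and
\begin{equation}\label{eq:B}
B:=\lfloor r\lambda(\ln\lambda-1)\rfloor-\lambda t\ge0.
\end{equation}
Stage $t$ looks for error vectors of weight $t$. It constructs a
polynomial $Q$ and then solves a differential equation.

\subsubsection{The Syndrome Function}
With an error vector $\bfe$ associate the rational function
\begin{equation*}
S(X)=\sum_x\frac{e_xx}{1-xX}=\sum_{i\ge1}s_iX^{i-1}.
\end{equation*}
Its residue at $1/x$ is $-e_x$, so $S$ determines $\bfe$. With
$z_x=xX/(1-xX)$, define for $1\le j\le\lambda$
\begin{equation}\label{eq:P}
P_j=\sum_xe_xz_x^j=X^jS^{(j-1)}
=\sum_{i\ge j}\binom{i-1}{j-1}s_iX^i.
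\end{equation}
The decoder knows the polynomial $\bar P_j$ formed by the terms of
this series with $i\le r$.

\subsubsection{The Multiplicities}
Our multiplicities are orders of poles, so likely errors receive small
ones. For $a\in\ff_q^*$ let
\begin{equation}\label{eq:M}
M(a)=\Big\lceil\lambda\ln\frac{2n_*}{t\,\pi_*(a)}\Big\rceil>0.
\end{equation}
Call $a$ {\em frequent} if $\pi(a)>1/(4\kappa)$. All other values have
the same multiplicity $M_0=\lceil\lambda\ln(8\kappa n_*/t)\rceil$. We
represent them by one indeterminate $U$ and set $M(U)=M_0$.

Positions are treated similarly. Let $z$ be an indeterminate and put
\begin{equation*}
\xi_x(z)=\frac1{x(1+1/z)}\in\ff_q[[1/z]],
\end{equation*}
so that $X=\xi_x(z_x)$. If $n\le K$, let $\Xi=\{\xi_x:x\in\ff_q^*\}$. If
$n>K$, let $\Xi$ consist of the single indeterminate $X$.

For $m\in{\mathbb Z}_{\ge0}^\lambda$ write $Y^m=\prod_jY_j^{m_j}$,
$|m|=\sum_jm_j$ and $\|m\|=\sum_jjm_j$. We seek a polynomial
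$Q(X,Y_1,\dots,Y_\lambda)$ over $\ff_q$ whose monomials $X^iY^m$ satisfy
\begin{equation}\label{eq:space}
i<K,\qquad \|m\|\le D,\qquad \max_jm_j<p.
\end{equation}
It must meet the following homogeneous linear conditions.
\begin{enumerate}
\item[(I)] For every $m$, the coefficient of $Y^m$ in
$Q(X,\bar P_1+Y_1,\dots,\bar P_\lambda+Y_\lambda)$ is divisible by
$X^{(K+B-r|m|)_+}$.
\item[(II)] Whenever $\xi\in\Xi$ and $a$ is frequent or $a=U$, the
expansion of
\begin{equation*}
Q(\xi,\,Y_1+az,\,Y_2+az^2,\dots,Y_\lambda+az^\lambda)
\end{equation*}
contains no power $z^i$ with $i>M(a)$.
\end{enumerate}

\begin{lem}\label{lem:exist}
There is a nonzero $Q$ satisfying {\rm(\ref{eq:space}), (I)} and
{\rm(II)}. It can be found in time $q^{O(\lambda)}$. For fixed $\lambda$
it can be found from the syndrome in time $r^{O(1)}$.
\end{lem}

\begin{IEEEproof}
We replace $D$ in (\ref{eq:space}) by a variable bound $W\ge0$ and show
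that the unknowns outnumber the equations for some $W\le D$. Let $N(W)$
be the number of $m$ with $\|m\|\le W$; it is zero for $W<0$.

The number of unknowns is
\begin{equation*}
V(W)=K\,\#\{m:\|m\|\le W,\ \max_jm_j<p\}.
\end{equation*}
Since $B\ge0$, the number of equations in (I) is at most
\begin{equation*}
E_1(W)=\sum_{\|m\|\le W}\big(B+r(\kappa-|m|)_+\big).
\end{equation*}
To count those in (II), expand $\prod_j(Y_j+az^j)^{m_j}$. Each term
$a^bz^uY^{m'}$ has $b\le u$ and $u+\|m'\|\le W$, and $b\ge1$ if $u\ge1$.
Multiplication by a power of $\xi$ cannot raise the exponent of $z$.
Thus $z^iY^{m'}$ occurs only if $\|m'\|\le W-i$. For $a=U$ and $i>0$, the
monomial $z^iU^bY^{m'}$ occurs only if $b\ge1$ and
$\|m'\|\le W-\max(i,b)$. Each monomial contributes $n_*$ equations: one
for each $x$ if $n\le K$, and one for each power of $X$ if $n>K$. So
(II) has at most $E_2(W)+E_3(W)$ equations, where
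\begin{align*}
E_2(W)&=n_*\sum_{a\text{ frequent}}\ \sum_{i>M(a)}N(W-i),\\
E_3(W)&=n_*\sum_{i>M_0}\ \sum_{b\ge1}N(W-\max(i,b)).
\end{align*}

We average over $W$ with geometric weights, a standard device for
random partitions \cite{Fr}. Put $\theta=\ee^{-1/\lambda}$,
$Z=\sum_m\theta^{\|m\|}\ge1$, and
\begin{equation*}
\langle F\rangle=\frac{1-\theta}Z\sum_{W\ge0}\theta^WF(W).
\end{equation*}
Let $\Ex$ denote expectation when $m$ has probability
$\theta^{\|m\|}/Z$. The $m_j$ are then independent, with
$\Pr\{m_j\ge i\}=\theta^{ij}$. Changing the order of summation gives
\begin{equation*}
\langle N(W-i)\rangle=\theta^i,\qquad
\Big\langle\sum_{\|m\|\le W}\phi(m)\Big\rangle=\Ex\,\phi(m).
\end{equation*}
We will use the following elementary inequalities, valid for $u>0$:
\begin{gather}
\frac1u-\frac12\le\frac1{\ee^u-1}\le\frac1u,\qquad
\frac{\ee^u}{(\ee^u-1)^2}\le\frac1{u^2},\label{eq:el}\\
-\sum_{j\ge1}\ln(1-\ee^{-ju})=\sum_{i\ge1}\frac1{i(\ee^{iu}-1)}
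\le\frac{1.65}u.\label{eq:part}
\end{gather}

Since $p\ge\lambda\ln\lambda$, the probability that some $m_j\ge p$ is at
most $\sum_{j\ge1}\lambda^{-j}=1/(\lambda-1)$. Also
$\kappa/(\lambda-1)\le0.05\lambda$ for $\lambda\ge100$. Hence
\begin{equation}\label{eq:V}
\langle V\rangle\ge r\lambda(\ln\lambda-0.05).
\end{equation}
Applying (\ref{eq:el}) with $u=j/\lambda$, we obtain
\begin{gather*}
\Ex|m|\ge\sum_{j=1}^\lambda\Big(\frac\lambda j-\frac12\Big)
\ge\lambda(\ln\lambda+0.07)\ge\kappa,\\
\operatorname{Var}|m|\le\sum_{j\ge1}\lambda^2/j^2\le1.65\lambda^2.
\end{gather*}
Therefore $\Ex(\kappa-|m|)_+$ is at most half the mean absolute
deviation of $|m|$, and so at most $0.65\lambda$. This gives
\begin{equation}\label{eq:E1}
\langle E_1\rangle\le B+0.65\,r\lambda.
\end{equation}
By (\ref{eq:el}) with $u=1/\lambda$, for each integer $M\ge0$ we have
\begin{equation*}
\sum_{i>M}\theta^i\le\lambda\theta^M,\qquad
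\sum_{i>M}i\theta^i\le\lambda(M+\lambda)\theta^M.
\end{equation*}
A frequent $a$ has $\theta^{M(a)}\le t\pi(a)/(2n_*)$, so
\begin{equation}\label{eq:E2}
\langle E_2\rangle\le\lambda t/2.
\end{equation}
Next, $n_*/t<2\kappa$ and $11\kappa\le\lambda^2$, whence
\begin{equation*}
M_0+2\lambda\le2\lambda\ln(4\kappa)+2\lambda+1
\le2\lambda\ln(11\kappa)\le4\kappa.
\end{equation*}
Together with $\theta^{M_0}\le t/(8\kappa n_*)$, this yields
\begin{align}
\langle E_3\rangle&\le n_*\sum_{i>M_0}(i+\lambda)\theta^i\nonumber\\
&\le n_*\lambda(M_0+2\lambda)\theta^{M_0}\le\lambda t/2.\label{eq:E3}
\end{align}
Combining (\ref{eq:B}) with (\ref{eq:V})--(\ref{eq:E3}), we find
\begin{equation*}
\langle V-E_1-E_2-E_3\rangle\ge0.3\,r\lambda.
\end{equation*}
Since $V\le KN$, the terms with $W>D$ contribute at most
\begin{equation*}
K\sum_m\theta^{\max(\|m\|,D)}\le K\theta^{D/2}\sum_m\theta^{\|m\|/2}
\le\kappa r\,\ee^{-0.7\lambda}
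\end{equation*}
to this average, by (\ref{eq:part}) with $u=1/(2\lambda)$. That is less
than $0.3\,r\lambda$. So $V(W)>E_1(W)+E_2(W)+E_3(W)$ for some $W\le D$,
and a nonzero $Q$ exists.

Finally, $N(D)\le\theta^{-D}Z\le\ee^{10\lambda}$ and $B\le K$. The linear
system therefore has at most $r\ee^{O(\lambda)}$ unknowns and equations.
Gaussian elimination gives both time bounds.
\end{IEEEproof}

\subsubsection{Threshold Condition}
The next lemma takes the place of (\ref{eq:kv}).

\begin{lem}\label{lem:thr}
If $\bfe$ has the same syndrome as $\bfy$ and
$\sum_{x:e_x\ne0}M(e_x)\le B$, then
\begin{equation}\label{eq:ode}
Q(X,P_1,\dots,P_\lambda)=0.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $F$ be the rational function on the left of (\ref{eq:ode}). Each
$P_j-\bar P_j$ vanishes at $0$ to order greater than $r$. By (I), $F$
vanishes at $0$ to order at least $K+B$.

The finite poles of $F$ lie among the points $1/x$ with $e_x\ne0$. At
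such a point $z_x$ has a simple pole, while $X=\xi_x(z_x)$ and the
functions $P_j-e_xz_x^j$ are regular. In (II) substitute $z=z_x$ and
$Y_j=P_j-e_xz_x^j$, and also $U=e_x$ if $e_x$ is not frequent. For either
form of $\Xi$, it follows that $F$ has a pole of order at most $M(e_x)$
at $1/x$. The $P_j$ are regular at infinity, so the pole of $F$ there
has order at most $K-1$.

Thus $F$ has at most $K+B-1$ poles and at least $K+B$ zeros, counted
with multiplicity. Hence $F=0$.
\end{IEEEproof}

\subsubsection{Forming the List}
We solve (\ref{eq:ode}) by the power series method of \cite{Kop}. The
coefficients that this method leaves undetermined in characteristic $p$
are counted as in \cite{LGZ}. We give the proof because our solutions
are rational functions and because its steps are used again later.

\begin{lem}\label{lem:solve}
All vectors $\bfe$ of weight $t$ that satisfy {\rm(\ref{eq:ode})} can be
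listed in time $q^{O(\lambda\lceil t/p\rceil)}$.
\end{lem}

\begin{IEEEproof}
Write $G[S]=G(X,S,S^{(1)},\dots,S^{(\lambda-1)})$, and let
$G_0=Q(X,XY_1,\dots,X^\lambda Y_\lambda)$. By (\ref{eq:P}), equation
(\ref{eq:ode}) says that $G_0[S]=0$. Obtain $G_{i+1}$ by differentiating
$G_i$ with respect to the $Y$-variable of largest index that occurs in
it. All $Y$-exponents are less than $p$, so each $G_i$ is nonzero. After
at most $D$ steps we reach a nonzero polynomial in $X$ alone. For every
solution $S$ there is therefore an $i$ with $G_i[S]=0$ and
$G_{i+1}[S]\ne0$. We try all $i$. Put $G=G_i$, and let $Y_{h+1}$ be its
variable of largest index, so that $0\le h<\lambda$.

The function $G_{i+1}[S]$ has a pole of order at most $D$ at each pole
of $S$, a pole of order less than $K+D$ at infinity, and no others.
This bounds the number of its zeros. Among any
\begin{equation*}
H=K+(D+1)(t+1)
\end{equation*}
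points there is thus a point $\beta$ at which $S$ is regular and
$G_{i+1}[S]$ is nonzero. Since $H\le q^4$, we can try $H$ points of
$\ff_{q^4}$.

Write $S(\beta+T)=\sum_vu_vT^v$, and put
$g=G_{i+1}(\beta,u_0,\dots,u_h)\ne0$. The coefficient of $T^b$ in
$S^{(j)}(\beta+T)$ is $\binom{b+j}ju_{b+j}$. For $v>h$, the coefficient
of $T^{v-h}$ in the equation $G[S]=0$ therefore has the form
\begin{equation}\label{eq:rec}
\binom vhg\,u_v+\Phi_v(u_0,\dots,u_{v-1})=0
\end{equation}
with a known polynomial $\Phi_v$. Call $v$ {\em free} if $v\le h$ or
$p\mid\binom vh$. As $h<p$, the latter means $(v\bmod p)<h$. So at most
$\lambda\lceil2t/p\rceil$ indices $v<2t$ are free. We try all values in
$\ff_{q^4}$ of the free $u_v$ for which $g\ne0$, and compute the other
$u_v$, $v<2t$, from (\ref{eq:rec}).

The function $S$ has denominator of degree $t$ and numerator of degree
less than $t$. It is thus determined by $u_0,\dots,u_{2t-1}$, and the BM
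algorithm recovers it. We keep the candidates that arise from a vector
of weight $t$ and satisfy (\ref{eq:ode}). There are
$q^{O(\lambda\lceil t/p\rceil)}$ trials, each of cost $q^{O(\lambda)}$.
\end{IEEEproof}

Stage $t$ outputs $\bfy-\bfe$ for each $\bfe$ from Lemma~\ref{lem:solve}
that has the same syndrome as $\bfy$.

\section{Error Correction Performance}\label{sect:pfm}

\subsection{Error Radius}

\begin{thm}\label{thm:main}
Let $\lambda\ge100$ be an integer and let
$p\ge\lceil\lambda\ln\lambda\rceil$. Suppose that $\bfc$ is a codeword and
that $\bfe=\bfy-\bfc$ has weight $t\le n_*$. If
\begin{equation}\label{eq:main}
\sum_{x:\,e_x\ne0}\ln\frac{6n_*}{t\,\pi_*(e_x)}\le r(\ln\lambda-1),
\end{equation}
then the decoder with complexity factor $\lambda$ outputs $\bfc$. Its
running time and list size are at most
$q^{O(\lambda\lceil t_0/p\rceil)}$, where $t_0=\min(n,r\ln\lambda)$ and the
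implied constant is absolute.
\end{thm}

\begin{IEEEproof}
If $t\le r/2$, the BM algorithm finds $\bfc$. Let $t>r/2$. Since
$\lambda\ln3\ge\lambda+1$, definition (\ref{eq:M}) gives
\begin{equation*}
M(a)\le\lambda\ln\frac{6n_*}{t\,\pi_*(a)}-\lambda.
\end{equation*}
By (\ref{eq:main}), the positive integer $\sum_{x:e_x\ne0}M(e_x)$ is at
most $r\lambda(\ln\lambda-1)-\lambda t$, and hence at most $B$. In
particular, stage $t$ is run. By Lemmas~\ref{lem:exist}--\ref{lem:solve}
it outputs $\bfc$. Every stage has $t\le t_0$ by (\ref{eq:B}), which gives
the time bound.
\end{IEEEproof}

For $\pi$ uniform on a set $A$ of $\ell\le4\kappa$ values, condition
(\ref{eq:main}) for an $A$-pattern reads
\begin{equation}\label{eq:ham}
(6\ell n_*/t)^t\le(\lambda/\ee)^r.
\end{equation}
This resembles the Hamming bound $\binom nt\ell^t\le q^r$, with $\lambda$
in place of $q$. The important point is that $n$ is replaced by
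$n_*\le\kappa r$. The cost of locating an error thus stops growing as the
rate tends to one.

\begin{cor}\label{cor:high}
For every $\ell\ge1$ and $0<\epsilon<1$ there is a constant $C$ with the
following property. Let $A\subseteq\ff_q^*$, $1\le|A|\le\ell$. For a
codeword $\bfc$, let $t_1$ and $t_2$ be the numbers of nonzero entries
of $\bfy-\bfc$ inside and outside $A$. All codewords with
\begin{equation}\label{eq:mixed}
t_1+2t_2\le(1-\epsilon)r
\end{equation}
can be listed in time $n^{C(1+r/p)}$, for every field and every rate.
\end{cor}

\begin{IEEEproof}
Take $\pi$ uniform on $A$. Since $\ln\kappa\sim\ln\lambda$, we can choose
$\lambda=\lambda(\ell,\epsilon)\ge100$ with
\begin{equation}\label{eq:lam}
(1-\epsilon)\ln(12\kappa\ell)\le\ln\lambda-1.
\end{equation}
If $p<\kappa$, try all vectors of weight at most $r$. This takes time
$n^{O(r)}$, and $r\le\kappa r/p$.

Let $p\ge\kappa$. We may assume that $t=t_1+t_2>r/2$. Then $t\le r\le n_*$
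and $6n_*/t<12\kappa$. The left side of (\ref{eq:main}) is at most
\begin{equation*}
t_1\ln(12\kappa\ell)+t_2\ln(48\kappa^2)\le(t_1+2t_2)\ln(12\kappa\ell).
\end{equation*}
By (\ref{eq:mixed}) and (\ref{eq:lam}), Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{expl}
{\rm The two-error channel of \cite{DB} has $w(0)=0.8$ and two error
values of probability $0.1$ each. The right side of (\ref{eq:db}) is
negative for $R\ge0.97$, whatever $\lambda_0$ is. Over every prime field,
Corollary~\ref{cor:high} gives radius $(1-\epsilon)r$ in polynomial time
at all rates, for any two error values.}
\end{expl}

\begin{expl}
{\rm Fix $R<1$ and $\ell$, and take $\lambda\ge100$ with
$\lambda\ge\ee(6\ell)^{1/(1-R)}$. Then $n_*=n$, and (\ref{eq:ham}) holds
for all $t\le n$, because its left side increases with $t$ in this
range. Over large prime fields, every $A$-pattern is thus list decoded
in time $n^{O(\lambda)}$. The existence of a polynomial-time decoder in
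this fixed-rate case already follows from \cite{Je}.}
\end{expl}

\subsection{Size of the List}

For $p>r$, the search over field elements in Lemma~\ref{lem:solve} can
be replaced by elimination. The list size then depends only on the
redundancy. At fixed rates, list bounds independent of $q$ were obtained
by algebraic geometry in \cite{Je}.

We use two facts about polynomials $f_i$ over a field, of degree at most
$\Delta\ge3$ in $\nu\ge2$ variables. If they have finitely many common
zeros over the algebraic closure, then they have at most $\Delta^\nu$
(the B\'ezout inequality \cite{He}). If they have none, then
$1=\sum_ig_if_i$ with $\deg(g_if_i)\le\Delta^\nu$ (Koll\'ar \cite{Kol}).

\begin{thm}\label{thm:fast}
For every $\ell\ge1$ and $0<\epsilon<1$ there is a constant $C$ with the
following property. Let $p>r$ and $A\subseteq\ff_q^*$, $1\le|A|\le\ell$.
For every $\bfy$ there are at most $r^C$ codewords $\bfc$ such that
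$\bfy-\bfc$ is an $A$-pattern of weight at most $(1-\epsilon)r$. They can
be found in time $nr^C$.
\end{thm}

\begin{IEEEproof}
Implied constants depend only on $\ell$ and $\epsilon$. Choose $\pi$ and
$\lambda$ as in Corollary~\ref{cor:high}. Computing the syndrome and
running the BM algorithm take time $O(nr)$. It remains to treat each
weight $t$ with $r/2<t\le(1-\epsilon)r$. We reduce this to $r^{O(1)}$
polynomial systems with $O(1)$ unknowns and finitely many solutions.

{\em Taylor coefficients.} Suppose first that $r\ge\kappa$, so that
$p>\kappa$. Compute $Q$ in time $r^{O(1)}$. By the proofs of
Corollary~\ref{cor:high} and Theorem~\ref{thm:main}, every required
pattern of weight $t$ satisfies (\ref{eq:ode}). If $q<H$, then $q=O(r)$
and Lemma~\ref{lem:solve} finishes the stage in time $r^{O(1)}$.
Otherwise we let $\beta$ in that lemma range over $H$ points of $\ff_q$.
Fix one of the $O(r)$ pairs $(G,\beta)$.

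As unknowns take the free $u_v$ with $v<2t$. There are at most $2\lambda$
of them, and they include $u_0,\dots,u_h$ because $2t>\kappa>h$. Add an
unknown $\bar g$ and the equation $\bar gg=1$. Then (\ref{eq:rec})
expresses each $u_v$, $v<2t$, as a polynomial in the unknowns. We claim
that
\begin{equation}\label{eq:deg}
\deg u_{h+i}\le(2i-1)(D+1)\qquad(i\ge1).
\end{equation}
This is clear for a free index. Otherwise, each term of $\Phi_{h+i}$ is
a constant times at most $D$ factors $u_v$. The factors with $v\le h$,
together with $\bar g$, have total degree at most $D+1$. The others are
$u_{h+i_1},\dots,u_{h+i_b}$, where $1\le i_j<i$ and $\sum_ji_j\le i$. In
each of the cases $b=0$, $b=1$ and $b\ge2$ we have
$\sum_j(2i_j-1)\le2i-2$. So (\ref{eq:deg}) follows by induction.

If $r<\kappa$, we do not use $Q$. We set $\beta=0$ and take all of
$u_0,\dots,u_{2t-1}$ as unknowns. In both cases these $2t$ coefficients
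are polynomials of degree $O(r)$ in $O(1)$ unknowns.

{\em The equations.} Add an unknown, with its defining equation, for the
inverse of $\det(u_{i+j})_{0\le i,j<t}$. Put $T=X-\beta$. Cramer's rule
gives the unique polynomials $\sigma=1+\sigma_1T+\dots+\sigma_tT^t$ and
$\omega$, with $\deg\omega<t$, such that
\begin{equation*}
\omega\equiv\sigma\sum_{v<2t}u_vT^v\pmod{T^{2t}}.
\end{equation*}
Their coefficients are polynomials in the unknowns. Regard $\sigma$ and
$\omega$ as polynomials in $X$. In the same way add an inverse of
$\sigma_t\,\sigma(0)\operatorname{Res}(\sigma,\sigma')$. Finally, impose
\begin{gather}
\omega\equiv\sigma\sum_{i=1}^rs_iX^{i-1}\pmod{X^r},\label{eq:s1}\\
\sigma\ \text{ divides }\ \prod_{a\in A}(\omega+a\sigma'),\label{eq:s2}
\end{gather}
the latter by setting the pseudo-remainder to zero. We obtain
$r^{O(1)}$ equations $f_i=0$ of degree $r^{O(1)}$ in $O(1)$ unknowns.
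They can be written down in time $r^{O(1)}$, using fraction-free
elimination for the determinants.

A required pattern belonging to $(G,\beta)$, or any required pattern if
$r<\kappa$, gives a solution over $\ff_q$. Indeed, $u_v=\sum_xe_xb_x^{v+1}$
with $b_x=1/(x^{-1}-\beta)$ and $x$ in the support of $\bfe$. The
determinant is thus $\prod_xe_xb_x$ times the square of a nonzero
Vandermonde determinant. Then $\omega/\sigma=S$, the roots of $\sigma$ are
simple and nonzero, and (\ref{eq:s1}) holds. Condition (\ref{eq:s2})
holds because the residue $\omega/\sigma'$ at $1/x$ equals $-e_x$.

{\em Finiteness.} Take any solution over the algebraic closure. The
polynomial $\sigma$ has $t$ distinct nonzero roots $1/x_1,\dots,1/x_t$. By
(\ref{eq:s2}), $\omega/\sigma=\sum_ia_ix_i/(1-x_iX)$ with all $a_i\in A$.
By (\ref{eq:s1}),
\begin{equation*}
\sum_{i=1}^ta_ix_i^j=s_j\qquad(1\le j\le t).
\end{equation*}
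For fixed $a_1,\dots,a_t$ the Jacobian determinant of these equations is
$t!\prod_ia_i\prod_{i<j}(x_j-x_i)$. It is nonzero because $t<p$. So
$(x_1,\dots,x_t)$ is an isolated solution of one of finitely many
systems, and there are finitely many possible functions $\omega/\sigma$.
Each of them determines the $u_v$, and hence all the unknowns.

{\em Solving the system.} Fix one unknown $u$. Let $\phi(u)$ be the
monic squarefree polynomial whose roots are the values of $u$ on the
solution set. Its coefficients lie in $\ff_q$, since that set is stable
under the Frobenius map. Its degree is $r^{O(1)}$ by the B\'ezout
inequality. Apply Koll\'ar's theorem to the $f_i$ and $1-\eta\phi(u)$,
where $\eta$ is a new variable. Substituting $\eta=1/\phi$ and clearing
denominators expresses a power of $\phi$ as $\sum_ig_if_i$, with all
degrees $r^{O(1)}$.

Gaussian elimination on the monomial multiples of the $f_i$ up to this
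degree therefore finds a nonzero polynomial in $u$ alone that vanishes
on all solutions. Its degree and the time used are $r^{O(1)}$. We find
its roots in $\ff_q$ by evaluation, in time $nr^{O(1)}$. Doing this for
each unknown leaves $r^{O(1)}$ candidate solutions. For each candidate
that solves the system, we find the roots of $\sigma$ in $\ff_q$ by
evaluation. If there are $t$ of them, we read off $\bfe$ from the
residues. Summing over $t$, $G$ and $\beta$ proves the theorem.
\end{IEEEproof}

\subsection{A Closer Look at the Error Radius}

We now ask whether the radius can be increased. The usual counting
argument answers this for very high rates.

\begin{prop}\label{prop:count}
Fix $\ell$ and $0<\epsilon<1$. Let $r\to\infty$ with $r=n^{o(1)}$, and let
$A\subseteq\ff_q^*$, $1\le|A|\le\ell$. Each of the following sets contains
at least $n^{(\epsilon-o(1))r}$ vectors with a common syndrome:
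\begin{enumerate}
\item[(a)] the vectors with $t_1$ nonzero entries inside $A$ and $t_2$
outside $A$, where $(1+\epsilon)r\le t_1+2t_2\le3r$;
\item[(b)] the $\{a\}$-patterns of weight
$\lceil(1-1/p+\epsilon)r\rceil$, where $a\in A$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
For $t\le3r$ we have $\binom nt\ge(n/t)^t=n^{(1-o(1))t}$. The set in (a)
therefore has at least
$\binom n{t_1+t_2}(n-\ell)^{t_2}\ge n^{(1+\epsilon-o(1))r}$ elements, while
there are $q^r=n^{(1+o(1))r}$ syndromes. In (b) we have
$s_{pi}/a=(s_i/a)^p$, so at most $q^{r-\lfloor r/p\rfloor}$ syndromes
occur. In both cases the claim follows by the pigeonhole principle.
\end{IEEEproof}

\begin{cor}
Fix $\ell$ and $0<\epsilon<1/2$. Let $r\to\infty$ with $r=n^{o(1)}$, and
let $1\le|A|\le\ell$. If $p>r$, then $A$-patterns can be list decoded to
radius $(1-\epsilon)r$ in time $n^{1+o(1)}$. Lists of superpolynomial size
occur for $A$-patterns at radius $(1+\epsilon)r$, for unrestricted errors
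at radius $(\frac12+\epsilon)r$, and, if $p=2$, for $A$-patterns at radius
$(\frac12+\epsilon)r$.
\end{cor}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:fast}. For the others use
Proposition~\ref{prop:count} with $\epsilon/2$: part (a) with $t_2=0$,
part (a) with $t_1=0$, and part (b).
\end{IEEEproof}

The next result shows that the term $r/p$ in the exponent of
Corollary~\ref{cor:high} is needed for every $p$. Like the construction
of \cite{BKR}, it uses polynomials with constant derivative and
prescribed leading coefficients.

\begin{prop}\label{prop:char}
Fix a prime $p$ and integers $t\le r$ such that $p\mid t$ and
$v:=\lfloor(2t-r)/p\rfloor\ge1$. For infinitely many powers $q$ of $p$,
at least $q^v/(2\cdot t!)$ of the $\{1\}$-patterns of weight $t$ have a
common syndrome.
\end{prop}

\begin{IEEEproof}
Consider the polynomials
\begin{equation*}
\sigma=X^t+X+\sum_{i=0}^{v-1}b_iX^{pi},\qquad b_0\ne0.
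\end{equation*}
They are monic of degree $t$, as $pv\le t$. Since $\sigma'=1$, the roots
$x_1,\dots,x_t$ are distinct, and they are nonzero. Moreover,
\begin{equation*}
\frac1\sigma=\frac{\sigma'}\sigma
=\sum_{j\ge0}\Big(\sum_ix_i^j\Big)X^{-j-1}.
\end{equation*}
For two such polynomials,
$1/\sigma-1/\tilde\sigma=(\tilde\sigma-\sigma)/(\sigma\tilde\sigma)$ vanishes
at infinity to order at least $2t-p(v-1)\ge r+2$. So their roots have
the same power sums for $j\le r$.

Over the algebraic closure of $\ff_p$, the ordered root tuples form a
variety that maps with finite fibers onto the set of coefficient vectors
$(b_0,\dots,b_{v-1})$ with $b_0\ne0$. It therefore has an irreducible
component of dimension $v$, defined over some finite field $\ff_{q_0}$.
By the Lang-Weil theorem \cite{LW}, a fixed absolutely irreducible
variety of dimension $v$ over $\ff_{q_0}$ has $(1+o(1))q^v$ points over
$\ff_q$ as $q$ runs through the powers of $q_0$. Each set of roots
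corresponds to at most $t!$ tuples.
\end{IEEEproof}

For $0<\epsilon<1/2$, the choice $t=p\lfloor(\frac12+\epsilon)r/p\rfloor$
gives $v\ge2\epsilon r/p-3$. Hence a list bound $n^E$ at radius
$(\frac12+\epsilon)r$ that holds for all fields of characteristic $p$ must
have $E\ge2\epsilon r/p-3$.

\section{Probability of Error}\label{sect:pe}

Duggan and Barg point out that a receiver must also select the correct
codeword from its list. At very high rates the list of
Theorem~\ref{thm:fast} usually leaves nothing to select.

\begin{thm}\label{thm:pe}
For every $\ell\ge1$ and $0<\epsilon<1/2$ there is a constant $C$ with the
following property. Suppose that $p>r\ge2/\epsilon$ and that the support
$A$ of $\pi$ has at most $\ell$ elements. Given that the channel makes
exactly $t\le(1-\epsilon)r$ errors, the list of Theorem~\ref{thm:fast}
consists of the transmitted codeword alone with probability at least
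$1-r^C/n$. In particular, if $1-w(0)\le(1-2\epsilon)r/n$, the probability
of decoding error is at most
\begin{equation*}
\exp(-\epsilon^2r/2)+r^C/n.
\end{equation*}
\end{thm}

\begin{IEEEproof}
Generate $\bfe$ by choosing distinct positions $x_1,\dots,x_t$ uniformly
and values $a_1,\dots,a_t$ independently from $\pi$. Let $\bfe^{(i)}$ be
$\bfe$ with the error at $x_i$ removed. Let $A'$ be the set of nonzero
differences of elements of $A\cup\{0\}$. Let $J_i$ be the union of the
supports of all $A'$-patterns of weight at most $(1-\epsilon/2)r$ that
have the same syndrome as $\bfe^{(i)}$. By Theorem~\ref{thm:fast},
$|J_i|\le r^{C'}$ for a constant $C'=C'(\ell,\epsilon)$.

Suppose that the list contains a second codeword, with error vector
$\bfe'$. The nonzero codeword $\bfe'-\bfe$ has weight greater than $r$, so
its support is not contained in that of $\bfe'$. Hence $e'_{x_i}\ne a_i$
for some $i$. Subtract $a_i$ from the entry of $\bfe'$ at $x_i$. The
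result is an $A'$-pattern of weight at most
$(1-\epsilon)r+1\le(1-\epsilon/2)r$. It is nonzero at $x_i$ and has the
syndrome of $\bfe^{(i)}$. Thus $x_i\in J_i$.

Given $\bfe^{(i)}$, the set $J_i$ is fixed and $x_i$ is uniform on
$n-t+1\ge\epsilon n$ positions. A second codeword therefore appears with
probability at most $tr^{C'}/(\epsilon n)\le r^{C'+2}/n$.

For the last claim, the number of errors is binomial with mean at most
$(1-2\epsilon)r$. By Bernstein's inequality it exceeds $(1-\epsilon)r$ with
probability at most $\exp(-\epsilon^2r/2)$.
\end{IEEEproof}

\section{Conclusion}

For RS codes of length $q-1$ with $r=O(p)$, an error whose value lies in
a known set of bounded size costs a polynomial-time list decoder little
more than one check symbol, and any other error little more than two.
For $r\to\infty$ and $r=n^{o(1)}$, neither cost can be reduced.

The results are asymptotic. Condition (\ref{eq:lam}) gives a radius
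above $r/2$ only when $\lambda$ is at least several hundred, so the
decoder is not practical in its present form. Unlike the list bound for
ASD at a fixed rate, ours also grows with $r$. We do not know whether
the exponents can be made small. A second open question concerns
$r=n^c$ with $0<c<1$. There the counting bound allows a radius of about
$r/(1-c)$, while Corollary~\ref{cor:high} gives $(1-\epsilon)r$.

\end{document}
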